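# A Kraft-Type Law for Quantized Learning of Average Belief Over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n>1$ agents observes a stream of bounded i.i.d. samples and broadcasts $b$ bits per step, without acknowledgments, over an unknown sequence of directed graphs fixed in advance. We determine how closely an agent can follow the centralized sample mean. Say that an agent has lag $a$ if every $a$ consecutive graphs jointly connect all agents to it. With unlimited messages, its best mean square distance from the centralized mean at time $t$ is of order $a/t^2$. For nondecreasing $\Phi(a)\ge a$, we prove that a single finite-alphabet algorithm can guarantee the order $\Phi(a)/t^2$ for all lags if and only if $\sum_a 1/\Phi(a)<\infty$. One bit then suffices. The algorithm uses a common clock, a shared random seed and distinct private keys, and the constants depend on $n$ and the keys. We also show that a pathwise $O(1/t)$ bound is attainable with three bits and no seed on repeatedly jointly strongly connected sequences. On one-way networks, no finite alphabet gives such a bound in terms of the lag.

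## 1. Introduction

Averaging over a network is a basic step in distributed estimation, control and optimization. For numbers fixed at the outset it is accomplished by linear iterations [2] or by push-sum [3]. In a sensor network, however, the numbers are estimates that improve as measurements arrive. The network must then follow a moving target, as in dynamic average consensus [4].

Zhang, Liu, Liu, Liu and Başar [1] formulated this task as distributed learning of average belief using sequential observations. Their algorithms exchange real numbers and reach consensus at the rate $O(1/t)$ on repeatedly jointly connected graph sequences. For quantized communication they build on [5] and prove convergence to a neighborhood of fixed radius, on static or random undirected graphs. They conjecture that the rate $1/t$ survives quantization and suggest that it is inherent in the problem.

We study the algorithm-independent form of this question: *how closely can agents with finite-alphabet messages follow a fusion center that sees every sample at once?* We do not analyze the particular quantized update of [1].

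Quantized averaging of fixed inputs has been studied extensively [5–7]. Randomization gives approximate averages in anonymous directed dynamic networks [8], and one-bit broadcasts give exact computation in anonymous undirected networks that are connected in every round [9]. For streaming data, consistent estimators are known with dithered quantizers [10], with binary messages on a fixed undirected graph [11], and with binary messages on balanced Markovian digraphs [12]. One-bit messages sent directly to a fusion center can be asymptotically efficient [13]. Causal coding over a single link has been studied for the Wiener process [14] and under erasure bursts of known maximal length [15]. To our knowledge, the cost of a finite alphabet under unknown connectivity has not been determined.

This paper makes three contributions.

1. We give an algorithm that, with one bit per step, stays within $O(1/t)$ of the centralized mean in root mean square whenever the lag is bounded. It needs a shared seed and distinct keys, but no knowledge of the network size, the degrees or the lag. Its guarantee at time $t$ depends only on a recent window of graphs.
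2. We prove a matching lower bound on the dependence on the lag $a$. The mean square error $\Phi(a)/t^2$ is achievable, up to a constant depending on $n$ and the keys, exactly when $\sum_a1/\Phi(a)<\infty$. In particular, matching real-valued messages for all lags up to $A$ takes $\Theta(\log A)$ bits per message.
3. We show that a pathwise $O(1/t)$ bound survives quantization under the connectivity assumption of [1], and fails on one-way networks.

The closest precedents for the lower bound are priority encoding transmission [16] and symmetrical multilevel diversity coding [17]. There, a fixed message with prescribed layers is protected against several erasure levels, and the converse telescopes entropies of subsets of packets. We borrow both the layering and the telescoping. Here the layers are not given, and have to be extracted from the time scales of a random walk. Random keys and flooding by logical OR are standard devices; see [9] for the latter. It was observed in [8] that a periodic graph sequence can defeat a round-robin transmission schedule, which motivates our random schedule.

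Section 2 formulates the problem. Section 3 presents the algorithm and its guarantees, and Section 4 gives the limits imposed by quantization. Proofs are in Section 5, and Section 6 concludes.

## 2. Problem Formulation

The agents form a set $\mathcal N$ of size $n>1$ and share a clock $t=1,2,\ldots$. Agent $i$ observes i.i.d. samples $x_i(t)$ with mean $\bar x_i$, its *local belief*. The samples have a known bound, normalized so that $|x_i(t)|\le1$. Different streams need not be independent. Define
$$
z_i(t)=\frac1t\sum_{s\le t}x_i(s),\qquad \bar z(t)=\frac1n\sum_i z_i(t),\qquad \bar x=\frac1n\sum_i\bar x_i .
$$
Thus $\bar z(t)$ is the fusion center's estimate of the *average belief* $\bar x$.

Communication follows a deterministic sequence of directed graphs $\mathbb N(t)$, unknown to the agents. At time $t$, agent $i$ observes $x_i(t)$, broadcasts a message, receives the messages of its in-neighbors in $\mathbb N(t)$, and outputs $y_i(t)$. It is not told who hears it. In a *$b$-bit algorithm*, messages lie in $\{0,1\}^b$. Memory and computation are unrestricted. Agents may use private and shared randomness that is independent of the samples.

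Our algorithms use only the coordinatewise OR of the incoming messages. Our lower bounds let a receiver see each message and its sender.

**Assumption 1.** Each agent $i$ holds a private *key* $\omega_i$, an infinite binary string, and the keys are distinct.

Let $\kappa$ be the least length at which the prefixes of the keys are distinct, and put
$$\nu=n\,2^{\kappa}\kappa(\kappa+1).$$
No agent knows $n$, $\kappa$ or $\nu$. Agents labeled $1,\ldots,n$ can use their binary digits, least significant first, which gives $\nu=O(n^2\log^2n)$. Anonymous agents can toss fair coins. Their keys are then distinct almost surely, and a union bound gives $2^\kappa\le n^2/\delta$ with probability at least $1-\delta$. All results are conditional on the keys.

Agent $i$ has *lag at most $a$* on a time interval if the union of any $a$ consecutive graphs in that interval contains a directed path from every agent to $i$. A graph sequence is *repeatedly jointly strongly connected*, as assumed in [1], exactly when all agents have bounded lag on $\{1,2,\ldots\}$.

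**Definition 1.** A *profile* is a nondecreasing function $\Phi:\{1,2,\ldots\}\to[1,\infty]$ with $\Phi(a)\ge a$. An algorithm *achieves* $\Phi$ if, for every $n$ and all distinct keys, there are a constant $C_0$ and times $t_0(a)$ with the following property. For all sample distributions and graph sequences,
$$
E\big(y_i(t)-\bar z(t)\big)^2\le C_0\,\Phi(a)/t^2
$$
whenever $t\ge t_0(a)$ and agent $i$ has lag at most $a$ on $\{1,\ldots,t\}$.

We first identify the benchmark without quantization. For $\sigma\le\tau$, write $z_j(\sigma)-z_j(\tau)=\sum_{s\le\tau}c_sx_j(s)$. A direct calculation gives
$$
\sum_sc_s=0,\qquad \sum_sc_s^2=\frac1\sigma-\frac1\tau,\qquad\text{so}\qquad E\big(z_j(\sigma)-z_j(\tau)\big)^2\le\frac1\sigma-\frac1\tau. \tag{1}
$$
With unlimited messages, each agent can forward the newest pair $(s,z_j(s))$ it holds for every key, and output the average of these values. At lag $a$ the values are at most $na$ steps old. By (1), the mean square error is at most $2na/t^2$ for $t\ge2na$. Hence the profile $\Phi(a)=a$ is achieved.

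This order is optimal. Let $\mathbb G_{a,\rho}$ be the following two-agent instance. The link $2\to1$ is present at the times $t\equiv\rho\pmod a$, there are no other links, $x_1\equiv0$, and $x_2(t)$ is uniform on $\{-1,1\}$. Just before a reception, agent 1 has missed $a-1$ samples, so its mean square error is at least $(a-1)/(4t^2)$.

**Remark 1.** The order $1/t$ concerns the distance to $\bar z(t)$, and hence the disagreement between agents. The distance to $\bar x$ is in general of order $t^{-1/2}$ by the central limit theorem. Corollary 1 of [1] should be read with this distinction in mind.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Distributed Learning Algorithm

### 3.1 Algorithm

Fix $b$ and a profile $\Phi$ satisfying
$$
\sum_{a\ge1}\frac1{\Phi(a)}\le b. \tag{2}
$$
Each agent expands its running average into integer digits, the coarser of which change more slowly. The shared seed proposes statements about these digits. An agent transmits a 1 when it knows the proposed statement to be true.

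**Digits.** For integers $\ell\ge0$ and $m\ge1$, set
$$
\tau(\ell,m)=\lceil4^\ell/m\rceil,\qquad q_j(\ell,m)=\big\lfloor2^\ell z_j(\tau(\ell,m))\big\rfloor,\qquad m^-=\lceil(m-1)/4\rceil+1 .
$$
The digits of agent $j$ are
$$
d_j(0,m)=q_j(0,m),\qquad d_j(\ell,m)=q_j(\ell,m)-2q_j(\ell-1,m^-)\quad(\ell\ge1).
$$
Since $4m^-\ge m$, agent $j$ can compute $d_j(\ell,m)$ at time $\tau(\ell,m)$. Let
$$
L(t)=\lfloor\log_2t\rfloor,\qquad m_\ell(t)=\lceil4^\ell/t\rceil+1 .
$$
Then $m_\ell(t)^-=m_{\ell-1}(t)$. With $L=L(t)$, the digits therefore telescope:
$$
\sum_{\ell=0}^{L}2^{-\ell}d_j(\ell,m_\ell(t))=2^{-L}q_j(L,m_L(t)). \tag{3}
$$

**Claims.** A *claim* is a tuple $(u,\ell,m,v)$, where $u$ is a nonempty finite binary string and $v\in\mathbb Z$. It *belongs to* agent $j$ if $u$ is a prefix of $\omega_j$ and $v=d_j(\ell,m)$. It is *true* if it belongs to some agent. It is *eligible* at time $t$ if
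$$\ell\le L(t)\quad\text{and}\quad m\in\{m_\ell(t)-1,\ m_\ell(t)\}.$$
Eligibility implies $\tau(\ell,m)\le t$.

**Schedule.** For $h\ge0$ define
$$
w_h=\frac{2^{-h}}b\sum_{a:\ \Phi(a)\le4^h}\frac1{\sqrt{\Phi(a)}} . \tag{4}
$$
Exchanging the sums and using (2) gives $\sum_hw_h\le2$.

At every time $t$, and independently for each of the $b$ coordinates, the seed *poses* at most one claim. Draws at different times are independent. An eligible claim $(u,\ell,m,v)$ is posed with probability
$$
\frac{2^{-|u|}}{|u|(|u|+1)}\cdot\frac{w_{L(t)-\ell}+(\ell+1)^{-2}}4\cdot\frac12\cdot\frac1{3(1+|v|)^2}. \tag{5}
$$
The four factors sum to at most one over $u$, $\ell$, $m$ and $v$, respectively. With the remaining probability, no claim is posed.

**Communication.** An agent *knows* each claim that belongs to it from time $\tau(\ell,m)$ on. It transmits 1 on a coordinate exactly when it knows the claim posed there. If it hears a 1 on that coordinate, it knows the claim from then on. By induction, every known claim is true.

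**Output.** Let $U_k$ be the set of strings of length $k$ that occur in claims known to agent $i$. Let $\hat n=\max_k|U_k|$, and let $\hat\kappa$ be the least maximizer. The output $y_i(t)$ is the projection onto $[-1,1]$ of
$$
\frac1{\hat n}\sum2^{-\ell}v, \tag{6}
$$
where the sum runs over the known claims $(u,\ell,m_\ell(t),v)$ with $|u|=\hat\kappa$ and $\ell\le L(t)$. A digit that has not arrived thus counts as zero.

### 3.2 Convergence Results

**Theorem 1.** *Let Assumption 1 and (2) hold, and let all agents run the algorithm above. Given $a$ and $t$, put*
$$W=5\cdot10^4\,\nu a\,(L(t)+1)^4 .$$
*If $W\le t/2$ and agent $i$ has lag at most $a$ on $\{t-W+1,\ldots,t\}$, then*
$$
E\big(y_i(t)-\bar z(t)\big)^2\le\frac{C\,\min\{\nu^2\Phi(a),\ \Phi(\nu a)\}}{t^2}.
$$

Nothing is assumed about the graphs before the window. For fixed $\nu$ and $a$, the algorithm therefore recovers from an outage of any length in $O(\log^4t)$ steps.

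The proof is in Section 5, and the idea is as follows. The digit at level $L-h$ is renewed about every $4^h$ steps, and losing it costs about $4^h/t^2$. An agent with lag $a$ has about $4^h/a$ chances to hear it. To deliver the digits with $4^h\approx\Phi(a)$, the schedule must devote about $a/\Phi(a)$ bits per step to them. Summing over $a=1,2,4,\ldots$ gives condition (2), up to a constant.

**Corollary 1.** *Let Assumption 1 hold, and run the algorithm with $b=1$ and $\Phi(a)=2a\log_2^2(2a)$.*

1. *On every repeatedly jointly strongly connected sequence, $y_i(t)\to\bar x$ almost surely. Moreover, $y_i(t)-\bar z(t)$ and $y_i(t)-y_j(t)$ are $O(1/t)$ in root mean square, for all $i,j$.*
2. *Suppose that the streams are independent with variances $\sigma_j^2$, and that the lag of agent $i$ on $(t/2,t]$ is $o(t/\log^4t)$. Then $\sqrt t\,(y_i(t)-\bar x)$ converges in distribution to $N(0,\,n^{-2}\sum_j\sigma_j^2)$, the limit law of the fusion center.*

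## 4. Quantization Effects

### 4.1 Mean Square Error

Up to an absolute constant, condition (2) binds every algorithm.

**Theorem 2.** *Let $\Phi$ be a profile. Suppose that a $b$-bit algorithm satisfies*
$$\limsup_{t\to\infty}t^2E\big(y_1(t)-\bar z(t)\big)^2\le\Phi(a)$$
*on every instance $\mathbb G_{a,\rho}$. Then $\sum_a1/\Phi(a)\le Cb$. This holds even if the agents know $n$, the keys and the sample distributions.*

Theorems 1 and 2 combine into the main result.

**Theorem 3.** *A profile $\Phi$ is achieved by a $b$-bit algorithm, for some finite $b$, if and only if*
$$
\sum_{a=1}^\infty\frac1{\Phi(a)}<\infty .
$$
*In that case it is achieved with $b=1$.*

For example, one bit achieves a profile of order $a\log a\,(\log\log a)^{1+\varepsilon}$ for each $\varepsilon>0$. No finite alphabet achieves the order $a\log a\,\log\log a$, let alone the unquantized order $a$.

The next statement gives the exchange rate between bits and accuracy.

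**Corollary 2.** *Let $A\ge2$ and $R^*=\max\{1,(\log A)/b\}$. Under Assumption 1, some $b$-bit algorithm has mean square error at most $C\nu^2R^*a/t^2$ at every lag $a\le A$ and all large $t$. Conversely, if a $b$-bit algorithm guarantees $Ra/t^2$, with $R\ge1$, on two-agent networks at every lag $a\le A$ and all large $t$, then $R\ge cR^*$.*

**Remark 2.** The error at time $t$ depends only on the first $t$ graphs, and these can be continued to a repeatedly jointly strongly connected sequence. Theorem 3 therefore remains true if Definition 1 is restricted to such sequences. This uses the uniformity of $t_0(a)$ over sequences. We do not claim that the loss persists as $t\to\infty$ on each fixed strongly connected sequence, where a sender may eventually learn the lag.

The same obstruction does appear on a known undirected network, when one broadcast must serve many listeners. Consider a star whose center observes uniform signs and whose leaves observe zeros. There is one leaf $(k,\rho)$ for each $1\le k\le K$ and $0\le\rho<2^k$, so $n=2^{K+1}-1$. Its undirected link to the center is present at the times $t\equiv\rho\pmod{2^k}$. By (1), unlimited messages give this leaf $\limsup_t t^2E(y-\bar z)^2\le2^k/n^2$.

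**Proposition 1.** *For every $b$-bit algorithm, even one designed for this star, some leaf $(k,\rho)$ has*
$$
\limsup_{t\to\infty}t^2E\big(y_{(k,\rho)}(t)-\bar z(t)\big)^2\ge\Big(\frac{c\log n}b-1\Big)\frac{2^k}{n^2}.
$$

### 4.2 Pathwise Error

With unlimited messages, the benchmark algorithm has error $O(na/t)$ on every sample path. Under quantization, such a bound depends on the existence of return paths.

**Theorem 4.**

1. *For every $b$, every $b$-bit algorithm and every function $\Gamma:\{1,2,\ldots\}\to(0,\infty)$, there are an integer $a$ and a periodic two-agent graph sequence with the following properties. Its only link is $2\to1$, agent 1 has lag at most $a$, and for $x_1\equiv0$ and $x_2(t)$ uniform on $\{0,1\}$,*
$$\limsup_{t\to\infty}\Pr\big(|y_1(t)-\bar z(t)|>\Gamma(a)/t\big)>0 .$$
2. *There is a deterministic 3-bit algorithm with the following property. Under Assumption 1, on every repeatedly jointly strongly connected sequence and for all sample sequences in $[-1,1]$, every agent satisfies $\sup_t\,t\,|y_i(t)-\bar z(t)|<\infty$.*

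By part 1, the mean square bound of Theorem 1 cannot be replaced by an $O(1/t)$ bound, with a constant depending on the lag, that holds with probability tending to one. Part 2 needs no shared seed, but it is asymptotic and its constant depends on the execution.

## 5. Analysis

### 5.1 Preliminaries

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma 1.** *Fix $j$ and $t$. Let $L=L(t)$ and $d_\ell=d_j(\ell,m_\ell(t))$. For $0\le\ell\le L$ and $u\ge0$,*
$$
\Pr(|d_\ell|\ge u+2)\le2e^{-u^2/16}. \tag{7}
$$
*Moreover,*
$$
\Big\|z_j(t)-\sum_{\ell=0}^L2^{-\ell}d_\ell\Big\|_2\le\frac5t . \tag{8}
$$

*Proof.* Put $\tau_\ell=\tau(\ell,m_\ell(t))$. Then $\tau_{\ell-1}\le\tau_\ell\le t$, and
$$
\frac1{\tau_\ell}-\frac1t\le\frac{m_\ell(t)}{4^\ell}-\frac1t\le2\cdot4^{-\ell}. \tag{9}
$$
We have $|d_0|\le1$. For $\ell\ge1$,
$$|d_\ell|<2^\ell|z_j(\tau_\ell)-z_j(\tau_{\ell-1})|+2 .$$
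By (1) and (9), the difference of averages is a centered sum $\sum_s c_sx_j(s)$ with $\sum_s c_s^2\le8\cdot4^{-\ell}$. Hoeffding's inequality,
$$\Pr\Big(\Big|\sum_s c_sx_j(s)\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2\sum_s c_s^2}\Big),$$
gives (7). By (3), (1) and (9), the left side of (8) is at most $(1+\sqrt2)2^{-L}\le5/t$. ∎

In particular, each fixed moment of a digit is bounded by an absolute constant.

**Lemma 2.** *Condition on all samples, and let the claim $f$ belong to agent $j$. Consider an interval of $J$ steps on which agent $i$ has lag at most $a$. Suppose that at each of these steps $f$ is eligible, and is posed on some coordinate with probability at least $\pi$, where $\pi\le1/2$. Then the probability that $i$ does not know $f$ at the end of the interval is at most*
$$4\exp\Big(-\frac{J\pi}{2na}\Big).$$

*Proof.* Take $N=\lfloor J/a\rfloor$ consecutive blocks of length $a$ in the interval. Let $A_k$ consist of $j$ and the agents that know $f$ after $k$ blocks. Since $f$ is eligible, $j$ knows it throughout the interval.

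Suppose $i\notin A_k$. The union graph of block $k+1$ contains a path from $j$ to $i$. Hence, at some time in that block, an edge leaves $A_k$. The first such time is determined by $A_k$ and the graph sequence. Conditionally on the past, $f$ is posed at that time with probability at least $\pi$, and in that case $|A_{k+1}|>|A_k|$.

Let $V_k=e^{-|A_k|/n}\mathbf 1\{i\notin A_k\}$. Since $1-e^{-1/n}\ge1/(2n)$,
$$EV_{k+1}\le\Big(1-\frac\pi{2n}\Big)EV_k .$$
Therefore $\Pr(i\notin A_N)\le e\,EV_N\le\exp(1-N\pi/(2n))$. The lemma follows from $N\ge J/a-1$, $\pi/(2n)\le1/4$ and $e^{5/4}<4$. ∎

### 5.2 Proof of Theorem 1

Write $L=L(t)$. Choose $a'\in\{a,\nu a\}$ with $\Phi(a')<\infty$; if there is none, there is nothing to prove. Put
$$\theta=\frac{\nu a}{a'}\sqrt{\Phi(a')},\qquad\text{so that}\qquad\theta\ge\sqrt{\Phi(a')}\ge1 .$$
The two choices give $\theta^2=\nu^2\Phi(a)$ and $\theta^2=\Phi(\nu a)$. It thus suffices to prove $\|y_i(t)-\bar z(t)\|_2\le C\theta/t$.

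Fix $j$, and let $u_j$ be the prefix of $\omega_j$ of length $\kappa$. For $0\le\ell\le L$, set
$$d_\ell=d_j(\ell,m_\ell(t)),\qquad X_\ell=(1+|d_\ell|)^2,\qquad h=L-\ell .$$
Let $F_\ell$ be the event that agent $i$ does not know the claim $f_{j,\ell}=(u_j,\ell,m_\ell(t),d_\ell)$ at time $t$.

*Step 1: the probability of missing a digit.* Let $h\ge1$ and $J=\min\{W,4^h/2\}$. Each of the last $J$ times $s\le t$ satisfies $s>t/2$. Hence $L(s)\in\{L-1,L\}$, and in particular $\ell\le L(s)$. Also,
$$
0\le\frac{4^\ell}s-\frac{4^\ell}t\le4^\ell\cdot\frac{4^h}2\cdot\frac2{t^2}=\frac{4^L}{t^2}\le1 .
$$
So $m_\ell(t)\in\{m_\ell(s)-1,m_\ell(s)\}$, and $f_{j,\ell}$ is eligible at time $s$.

Suppose that $0<\beta\le1$ satisfies
$$b\big(w_{L(s)-\ell}+(\ell+1)^{-2}\big)\ge\beta$$
at all these times. By (5), the probability $p$ that a given coordinate poses $f_{j,\ell}$ satisfies $bp\ge n\beta/(24\nu X_\ell)$. Since $1-(1-p)^b\ge\frac12\min\{1,bp\}$, Lemma 2 applies with $\pi=n\beta/(48\nu X_\ell)$. It gives
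$$
\Pr(F_\ell\mid\text{samples})\le4\exp\Big(-\frac{J\beta}{96\,\nu aX_\ell}\Big). \tag{10}
$$

*Step 2: levels with $4^h\ge2W$.* Here $J=W$, and we may take $\beta=(L+1)^{-2}$. Apply (7) with $u=8\sqrt{L+1}$. Except with probability $2e^{-4(L+1)}$, we have $X_\ell\le121(L+1)$. In that case the right side of (10) is at most $4e^{-4(L+1)}$, because $5\cdot10^4\ge4\cdot96\cdot121$. Since $e^{L+1}>t$,
$$
\Pr(F_\ell)\le6t^{-4}. \tag{11}
$$
By the Cauchy–Schwarz inequality, $\|d_\ell\mathbf 1_{F_\ell}\|_2\le\|d_\ell\|_4\Pr(F_\ell)^{1/4}\le C/t$.

*Step 3: levels with $4^h<2W$ and $2^h\ge2\theta$.* Here $h\ge1$, $J=4^h/2$ and $4^{h-1}\ge\Phi(a')$. Since $\Phi$ is nondecreasing, the sums (4) defining $w_h$ and $w_{h-1}$ include the indices $1,\ldots,a'$. Each of these contributes at least $\Phi(a')^{-1/2}$. We may therefore take
$$\beta=\frac{a'2^{-h}}{\sqrt{\Phi(a')}}\le\frac{a'}{\Phi(a')}\le1 .$$
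The right side of (10) becomes $4\exp(-2^h/(192\,\theta X_\ell))$. Using $e^{-x}\le24x^{-4}$, we obtain
$$
E\big[d_\ell^2\mathbf 1_{F_\ell}\big]\le C\Big(\frac\theta{2^h}\Big)^4EX_\ell^5\le C\Big(\frac\theta{2^h}\Big)^4 .
$$

*Step 4: summation.* All remaining levels have $2^h<2\theta$, and for them we use $\|d_\ell\|_2\le C$. Since $2^{-\ell}=2^{h-L}$ and $2^{-L}\le2/t$,
$$
\sum_{\ell=0}^L2^{-\ell}\|d_\ell\mathbf 1_{F_\ell}\|_2\le\frac Ct+\frac Ct\sum_{h:\,2^h\ge2\theta}\frac{\theta^2}{2^h}+\frac Ct\sum_{h\ge0:\,2^h<2\theta}2^h\le\frac{C\theta}t .
$$
Define $\hat z_j=\sum_\ell2^{-\ell}d_\ell\mathbf 1_{F_\ell^c}$. Together with (8), this bound gives $\|\hat z_j-z_j(t)\|_2\le C\theta/t$.

*Step 5: counting the agents.* Level $0$ is covered by Step 2, because $4^L\ge t^2/4\ge t\ge2W$. By (11), agent $i$ knows $f_{j,0}$ for every $j$, except with probability $6nt^{-4}$.

On this event $|U_\kappa|=n$. Since known claims are true, $|U_k|\le n$ for all $k$, and $|U_k|<n$ for $k<\kappa$. Thus $\hat n=n$ and $\hat\kappa=\kappa$, and (6) equals $\frac1n\sum_j\hat z_j$. Projection onto $[-1,1]$ does not increase the distance to $\bar z(t)$. Off this event, the error is at most 2. Since $n\le W\le t$,
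$$
\|y_i(t)-\bar z(t)\|_2\le\frac{C\theta}t+\frac{2\sqrt{6n}}{t^2}\le\frac{C\theta}t .\qquad∎
$$

### 5.3 Proof of Corollary 1

Grouping the indices $2^k\le a<2^{k+1}$ gives
$$\sum_a\frac1{\Phi(a)}\le\frac12\sum_{k\ge0}\frac1{(k+1)^2}<1,$$
so (2) holds with $b=1$.

For bounded lag, Theorem 1 gives $E(y_i(t)-\bar z(t))^2=O(t^{-2})$. This proves the two rates. These errors are summable, so $y_i(t)-\bar z(t)\to0$ almost surely. The strong law of large numbers completes part 1.

In part 2, $W\le t/2$ for all large $t$, and Theorem 1 gives $tE(y_i(t)-\bar z(t))^2\to0$. The claim follows from the central limit theorem for $\bar z(t)$. ∎

### 5.4 Proofs of Theorem 2 and Proposition 1

Both results rest on the next lemma. It shows that the entropy per symbol must rise each time a useful message stream is thinned by a factor of two. Entropies are in bits.

**Lemma 3.** *Let $S(t)$ be a simple symmetric random walk, and let $\Omega$ be independent of it. Let $M_1,M_2,\ldots$ be arbitrary random variables with values in $\{0,1\}^b$, and let $D_1,\ldots,D_K\in[1,\infty)$. Suppose that for every $k\le K$, every residue $\rho$ and every $t\ge t_0$, some function of $\Omega$ and $(M_s:s\le t,\ s\equiv\rho\bmod2^k)$ estimates $S(t)$ with mean square error at most $D_k$. Then*
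$$
\sum_{k=1}^K\frac{2^k}{D_k}\le8\cdot10^6\,b .
$$

*Proof.* Fix a large $T$. For $0\le k\le K$, define
$$
M^{k,\rho}=(M_s:s\le T,\ s\equiv\rho\bmod2^k),\qquad H_k=\sum_{\rho=0}^{2^k-1}H(M^{k,\rho}\mid\Omega).
$$
The residue classes partition $\{1,\ldots,T\}$, so $0\le H_k\le bT$.

Fix $k\ge1$. Choose an odd integer $B_k\in[10^6D_k,\,2\cdot10^6D_k]$, and let $N_k=\lfloor(T-t_0)/B_k\rfloor$. For $1\le m\le N_k$, put
$$G_m=S(t_0+mB_k)-S(t_0+(m-1)B_k).$$
The vector $Y=(\operatorname{sign}G_m)_{m\le N_k}$ consists of $N_k$ independent fair signs and is independent of $\Omega$.

From $\Omega$ and any one $M^{k,\rho}$, we can estimate $G_m$ with mean square error at most $4D_k$. Let $u=20\sqrt{D_k}$. The estimate has the correct sign unless $|G_m|\le u$ or its error is at least $u$. The variable $G_m$ is odd and takes each value with probability at most $B_k^{-1/2}$. So the probability of a wrong sign is at most
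$$
\frac{u+1}{\sqrt{B_k}}+\frac{4D_k}{u^2}\le0.031 .
$$
The binary entropy of $0.031$ is less than $1/4$. Fano's inequality, applied to each sign, gives
$$I(M^{k,\rho};Y\mid\Omega)\ge\tfrac34N_k .$$
On the other hand, $I(M^{k-1,\rho};Y\mid\Omega)\le H(Y)=N_k$ for every $\rho$.

Let $H_k^Y$ and $H_{k-1}^Y$ be defined like $H_k$ and $H_{k-1}$, with additional conditioning on $Y$. Summing the two information bounds over residues gives
$$
H_k-H_k^Y\ge\tfrac34\,2^kN_k,\qquad H_{k-1}-H_{k-1}^Y\le\tfrac12\,2^kN_k .
$$
Each class modulo $2^{k-1}$ is the union of two classes modulo $2^k$. Subadditivity of entropy therefore gives $H_{k-1}^Y\le H_k^Y$. Hence
$$H_k-H_{k-1}\ge\tfrac14\,2^kN_k .$$
Sum over $k$, divide by $T$, and let $T\to\infty$. This gives $\sum_k2^k/B_k\le4b$, and the lemma follows. ∎

*Proof of Theorem 2.* Let $\Omega$ collect all shared and private randomness. Let $M_s$ be the message of agent 2 at time $s$, and let $S(t)=\sum_{s\le t}x_2(s)$. Agent 2 hears nothing, so the sequence $(M_s)$ is the same in every instance $\mathbb G_{a,\rho}$.

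In $\mathbb G_{2^k,\rho}$, the variable $2t\,y_1(t)$ is an estimate of $S(t)=2t\bar z(t)$ of the form required by Lemma 3. For large $t$, its mean square error is at most $D_k=5\Phi(2^k)$. Apply the lemma for each $K$ with $\Phi(2^K)<\infty$. Only finitely many instances are involved for each $K$, so a common $t_0$ exists. We obtain $\sum_{k\ge1}2^k/\Phi(2^k)\le Cb$. By monotonicity,
$$
\sum_{a\ge1}\frac1{\Phi(a)}\le1+\sum_{k\ge1}\frac{2^k}{\Phi(2^k)}\le Cb .\qquad∎
$$

*Proof of Proposition 1.* Let $M_s$ be the message of the center, and let $S(t)$ be the sum of its samples. The messages may depend on feedback, which Lemma 3 permits. The output of leaf $(k,\rho)$ is a function of $\Omega$ and the messages $M_s$ with $s\le t$ and $s\equiv\rho\bmod2^k$.

Let $R$ be the maximum over all leaves of $n^22^{-k}\limsup_tt^2E(y_{(k,\rho)}(t)-\bar z(t))^2$. We may assume $R<\infty$. The estimates $nt\,y_{(k,\rho)}(t)$ satisfy the hypothesis of Lemma 3 with $D_k=(R+1)2^k$. Hence $K/(R+1)\le Cb$. Since $K\ge c\log n$, the claim follows. ∎

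### 5.5 Proofs of Theorem 3 and Corollary 2

Suppose $\Sigma=\sum_a1/\Phi(a)<\infty$. The profile $\max\{1,\Sigma\}\Phi$ satisfies (2) with $b=1$. The condition $W\le t/2$ holds for all $t$ beyond a threshold depending only on $\nu$ and $a$. By Theorem 1, $\Phi$ is achieved with one bit.

Conversely, suppose a $b$-bit algorithm achieves $\Phi$. Fix two keys, and let $C_0\ge1$ be the corresponding constant. Theorem 2, applied to $C_0\Phi$, gives $\Sigma\le CC_0b$. This proves Theorem 3.

For Corollary 2, consider the profile that equals $Ra$ for $a\le A$ and $\infty$ for $a>A$. Its reciprocal sum lies between $c(\log A)/R$ and $C(\log A)/R$. Theorem 1, with $R$ a sufficiently large multiple of $R^*$, gives the first assertion. Theorem 2 gives the second. ∎

### 5.6 Proof of Theorem 4

Part 1 needs a combinatorial fact. An *encoder of length $N$ and width $Q$* is a family of maps $\phi_s:\{0,1\}^s\to\mathcal A_s$, for $1\le s\le N$, with $|\mathcal A_s|\le Q$. Two strings *collide* at $s$ if $\phi_s$ agrees on their prefixes of length $s$.

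**Lemma 4.** *Let $D$ map the positive integers to themselves. For each $Q\ge1$ there is an $N$ with the following property. For every encoder of length $N$ and width $Q$, there are integers $a,T\le N$ and strings $x,x'\in\{0,1\}^T$ such that*

- *the sums of $x$ and $x'$ differ by more than $D(a)$, and*
- *any $a$ consecutive indices in $\{1,\ldots,T\}$ include a collision.*

*Proof.* We use induction on $Q$. For $Q=1$, take $a=1$, $N=T=D(1)+1$, and the two constant strings.

Let $N'$ be the length for width $Q-1$. Put $a^*=2(N'+1)$ and $N=(N'+1)(D(a^*)+1)$. We try to build a string $x$ in $D(a^*)+1$ rounds of length $N'+1$. Suppose a round starts from a prefix of length $T_0$. For $1\le s\le N'$, let $\mathcal B_s$ be the set of values of $\phi_{T_0+s}$ on the extensions of this prefix.

If $|\mathcal B_s|\le Q-1$ for all $s$, the extensions define an encoder of length $N'$ and width $Q-1$. The induction hypothesis gives two continuations. Appending them to the prefix proves the lemma, since the resulting strings also collide at every index up to $T_0$.

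Otherwise $\mathcal B_s=\mathcal A_{T_0+s}$ for some $s$. Extend $x$ by $s$ bits so that it collides with the all-zero string at $T_0+s$. Fill the rest of the round with ones, of which there is at least one.

If the second case occurs in every round, then $x$ has sum greater than $D(a^*)$ and collides with the all-zero string in every round. Any $a^*$ consecutive indices contain a whole round, and $a^*\le N$. This proves the lemma with $a=a^*$ and $T=N$. ∎

*Proof of part 1.* Apply Lemma 4 with $Q=2^b$ and $D(a)=\lceil4\Gamma(2a)\rceil$. Call a triple $(a,T,\mathcal E)$ *admissible* if $a,T\le N$ and $\mathcal E\subseteq\{1,\ldots,N\}$ meets every $a$ consecutive indices of $\{1,\ldots,N\}$. Associate with it the graph sequence whose link $2\to1$ follows the pattern $\mathcal E$ with period $N$. Any $2a$ consecutive times include $a$ consecutive times within one period. So agent 1 has lag at most $2a$.

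Fix $k\ge0$. Condition on the randomness of the algorithm and on the samples up to time $kN$. The next $N$ messages of agent 2 form an encoder of its next $N$ samples, and this encoder does not depend on the graph sequence. Lemma 4 provides $a$, $T$, $x$ and $x'$. Let $\mathcal E$ consist of the collisions and the indices $T+1,\ldots,N$. The triple $(a,T,\mathcal E)$ is admissible.

On the associated sequence, agent 1 has the same output at time $t=kN+T$ under $x$ and under $x'$. The two values of $t\bar z(t)$ differ by more than $2\Gamma(2a)$. Under one of the two strings, the error therefore exceeds $\Gamma(2a)/t$. That string has conditional probability at least $2^{-N}$. Removing the conditioning, we obtain for every $k$
$$
\sum_{(a,T,\mathcal E)\text{ admissible}}\Pr\nolimits_{\mathcal E}\Big(|y_1(t)-\bar z(t)|>\frac{\Gamma(2a)}t\ \text{ at }t=kN+T\Big)\ge2^{-N}.
$$
The number of terms is finite and does not depend on $k$. Hence one of them is bounded away from zero for infinitely many $k$. This proves part 1, with lag $2a$. ∎

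*Proof of part 2.* A *flood* on one coordinate, during a block of steps, works as follows. Its initiators send 1 throughout the block. Every other agent sends 1 once it has heard a 1 in that block. Let $r$ be a common bound on the lags, unknown to the agents. A flood of length at least $nr$ that has an initiator reaches every agent.

Stage $g\ge1$ consists of the times $2^g<t\le2^{g+1}$. Agent $j$ keeps two integers. The first is a proposal $p_j$, initially 1, which grows by at most one per stage. The second is a value $R_j$, initially 0, which is meant to follow $S_j(t)=tz_j(t)$. At the start of stage $g$, the agent projects $R_j$ onto $[-2^g,2^g]$. This does not increase $|S_j-R_j|$. It then encodes $(p_j,R_j)$ as a nonzero *record* of $2g+3$ bits.

*Coordinate 1.* Stage $g$ is cut into blocks of length $g$. One block is assigned to each pair consisting of a string of length $\lfloor g/2\rfloor$ and a position in the record. There is room for all these blocks when $g$ is large; otherwise the coordinate is idle. An agent initiates a flood in the blocks assigned to its own key prefix and to the positions where its record has a 1. For all large $g$, we have $g\ge nr$ and $\lfloor g/2\rfloor\ge\kappa$. Every agent then ends the stage knowing $n$, the lexicographic order of the keys, and all records.

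*Coordinates 2 and 3.* In stage $g+1$, each agent uses the values of $n$, of its own rank, and of $p=\max_jp_j$ that it decoded in stage $g$. If what it decoded is not well formed, it is idle on these coordinates. The stage is cut into rounds of $n$ blocks of length $p$, and an incomplete last round is unused.

At the start of the block that matches its rank, agent $j$ acts as follows. If $S_j>R_j$, it adds $3np$ to $R_j$ and initiates a flood on coordinate 2. Otherwise it subtracts $3np$ and initiates a flood on coordinate 3. An agent that is reached by neither flood in some block notes a *failure*, and raises its proposal by one at the end of the stage.

*Failures stop.* From some stage on, all agents decode correctly and use the same blocks. If failures occurred in infinitely many stages, some proposal would tend to infinity. Then $p\ge nr$ would hold from some stage on, which rules out further failures. So eventually there are no failures and $p$ is constant.

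*Tracking.* Thereafter, every agent can compute a copy of each $R_j$. It starts from the record of the previous stage and applies the subsequent updates and projection. The copy is at most one update behind, so it is within $3np$ of $R_j$. The agent outputs the sum of its copies divided by $nt$, and outputs 0 when the copies are undefined.

In late stages, consecutive updates of $R_j$ are at most $2np$ steps apart. So $S_j$ moves by at most $2np$ between them. If $|S_j-R_j|=e$ just after one update, it is at most $\max\{e-np,\,3np\}$ just after the next. Hence $|S_j(t)-R_j|\le5np$ for all large $t$, and therefore $t\,|y_i(t)-\bar z(t)|\le8np$ for all large $t$. ∎

## 6. Conclusion

With a shared seed and distinct keys, one-bit broadcasts preserve the root mean square rate $1/t$ at which agents of bounded lag follow the centralized estimate of the average belief. The cost of quantization lies in the dependence on an unknown lag, and it is characterized by the convergence of $\sum_a1/\Phi(a)$. A pathwise bound of order $1/t$ survives quantization on repeatedly jointly strongly connected sequences, but not on one-way networks.

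We have not optimized the constants or the dependence on $n$. It remains open whether every profile in Theorem 3 can be achieved without shared randomness.
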